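\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\A}{{\bf A}}
\newcommand{\B}{{\bf B}}
\newcommand{\I}{{\bf I}}
\newcommand{\PP}{{\bf P}}
\newcommand{\nexptime}{\textsc{NExpTime}\xspace}
\newcommand{\exptime}{\textsc{ExpTime}\xspace}
\newcommand{\init}{\mathsf{init}}
\newcommand{\fin}{\mathsf{fin}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\post}{\mathsf{post}}
\newcommand{\Cl}{\mathsf{Cl}}
\newcommand{\Cf}{\mathsf{Cf}}

\begin{document}

\title{A note on the product homomorphism problem\\ for small structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

An instance of the \emph{product homomorphism problem} (PHP) consists of finite relational structures $\A_1,\ldots,\A_n$ (the \emph{factors}) and $\B$ (the \emph{target}). It is positive if $\Pi_i\A_i$ has a homomorphism to $\B$. The problem is \nexptime-complete \cite{Willard10}. Ten Cate and Dalmau \cite{tCD12,tCD15} studied it in terms of the number $k$ of relations, the maximum arity $r$ and the maximum domain size $d$. They proved that it remains hard when any two of these parameters are bounded. They also observed that bounding all three makes it tractable, because repeated factors can be deleted. In the hard instances of \cite{tCD12}, the unbounded parameter grows at least linearly with $n$. Here we determine how slowly the parameters may grow.

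A structure is described by about $kd^r$ bits, so deleting repetitions shrinks the instance whenever $kd^r$ is much smaller than $\log n$. Apart from some degenerate cases, this turns out to be the only obstacle to hardness.

Let $k,r,d$ be nondecreasing positive integer functions of $n$, computable in time polynomial in $n$. We write PHP$[k,r,d]$ for the restriction of PHP in which an instance with $n$ factors, not necessarily distinct, has at most $k(n)$ relations, of arity at most $r(n)$, and every structure, including the target, has at most $d(n)$ elements. Hardness refers to polynomial-time many-one reductions, and logarithms are in base two.

\begin{theorem}\label{thm:main}
Suppose that $r(n)\geq 2$, $d(n)\geq 2$ and $(r(n),d(n))\neq(2,2)$ for all large $n$. Then \textup{PHP}$[k,r,d]$ is \nexptime-complete if
\[ k(n)\,d(n)^{r(n)}=\Omega(\log n), \]
and otherwise it is not even \exptime-hard. In particular, PHP is \nexptime-hard for
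\begin{enumerate}
\item structures with three elements and $\lceil\log n\rceil$ binary relations, or with two elements and $\lceil\log n\rceil$ relations of arity at most three;
\item structures with two elements and one relation of arity at most $\lceil\log\log n\rceil$;
\item digraphs with at most $\lceil\sqrt{\log n}\,\rceil$ vertices, even with a fixed target.
\end{enumerate}
\end{theorem}

Neither direction needs a complexity-theoretic assumption. The excluded cases are all in \textsc{PSpace}. If $r=1$ or $d=1$, the elements or tuples of the product can be checked one at a time. If $r=d=2$, the instance describes an exponentially large 2-SAT formula, and 2-SAT is solvable in polylogarithmic space.

We keep the basic device of \cite{Willard10,tCD12}, which is to specify an exponentially large relation one coordinate at a time. In \cite{tCD12}, every coordinate is served by relation symbols of its own. We instead select coordinates by their binary addresses, and then pack many relation symbols into few, losing only a constant factor in $kd^r$. Two results on other problems have a similar flavour. Intersection of three-state automata, over an alphabet of polynomial size, is \textsc{PSpace}-complete \cite{BKMS16}. For Edge Clique Cover, the exponential kernel obtained by removing twins is essentially optimal under standard assumptions \cite{CPP16}.

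Theorem~\ref{thm:main}.1 is proved by a reduction from Succinct 3-SAT, and Theorems~\ref{thm:main}.2 and~\ref{thm:main}.3 are derived from it. Section~\ref{sec:threshold} combines the three constructions and proves the converse. Two applications follow. The largest core of a product of $d$-vertex digraphs has $2^{2^{\Theta(d^2)}}$ vertices. CQ-definability of relations of unbounded arity is co\nexptime-complete over a three-element structure.

\section{Proof of Theorem~\ref{thm:main}.1}

We write $[n]=\{1,\ldots,n\}$, and $\bar 0,\bar 1$ for constant tuples. It is convenient to work with \emph{sorted} instances. In these, every argument position of a relation symbol has a sort, every structure has a nonempty domain for each sort, and products and homomorphisms are taken sort by sort.

\begin{lemma}\label{lem:sorts}
A sorted instance whose domains have size at most $d$, where $d\geq2$, can be turned in polynomial time into an equivalent ordinary instance with the same relation symbols, domains of size at most $d$, and one extra factor per sort.
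\end{lemma}

\begin{proof}
In each structure, identify all domains with subsets of the largest one. For each sort, add a factor on $\{0,1\}$ in which every relation has exactly one tuple, namely the indicator vector of its positions of that sort. Apart from isolated elements, the new product is the sorted product with its domains made disjoint. A non-isolated element occurs in a position of its sort, so every homomorphism sends it into the target's domain of that sort.
\end{proof}

An input to Succinct 3-SAT is a Boolean circuit $\Gamma$, of size $N$, that maps each $c\in\{0,1\}^m$ and $j\in\{0,1,2\}$ to a pair $(v,b)\in\{0,1\}^m\times\{0,1\}$. This means that the $j$th literal of clause $c$ is ``variable $v$ has value $b$''. It is \nexptime-complete to decide whether the resulting formula $\varphi$, which has $2^m$ clauses, is satisfiable \cite{PY86,Pap94}.

\begin{lemma}\label{lem:base}
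From $\Gamma$ one can compute in polynomial time two PHP instances, each with $O(\log N)$ relations and each positive if and only if $\varphi$ is satisfiable, such that:
\begin{enumerate}
\item[(a)] the first has two-element domains and arities at most three, and its target interprets every symbol as one of four fixed relations;
\item[(b)] the second has domains of size at most three and binary relations, and its target interprets every symbol as one of five fixed relations.
\end{enumerate}
\end{lemma}

Theorem~\ref{thm:main}.1 follows by repeating a factor until $n$ is a sufficiently large power of $N$. Here and below, repetitions serve only to absorb constants.

\begin{proof}
Fix a deterministic polynomial-time one-tape machine that evaluates circuits and moves its head in every step. It starts in one of three states $q_j$, scanning the left end marker of the tape $\triangleright\,c\,\#\,\Gamma$, and never moves to the left of this marker. If $\Gamma(c,j)=(v,b)$, it halts in state $q'_b$, scanning the marker, with tape $\triangleright\,v$. Give it a tape with cells $0,\ldots,2^{\ell+1}-1$, where $\ell=O(\log N)$ is so large that the input fits and the last cell is never visited.

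We record the state in the scanned cell. The transitions then form a fixed set of rules, each rewriting two adjacent cells. Encode cell contents by bit blocks of a fixed length, in such a way that the codes of the tape symbols $0$ and $1$ differ in exactly one bit. Let $U$ be the set of all bit positions of the tape, and let $\init(c,j),\fin(v,b)\in\{0,1\}^U$ be the initial and final configurations. Put
\begin{align*}
\Cl&=\{(\init(c,0),\init(c,1),\init(c,2))\mid c\in\{0,1\}^m\},\\
\Cf&=\{(\fin(v,0),\fin(v,1))\mid v\in\{0,1\}^m\}.
\end{align*}
These are direct products of Boolean relations $\Cl_u$ and $\Cf_u$, for $u\in U$. Indeed, $\Cl_u=\{000,111\}$ at the $m$ positions that carry $c$, and $\Cl_u$ is a single triple elsewhere. The case of $\Cf$ is analogous.

A \emph{move type} $\rho$ consists of a rule and a parity $\pi\in\{0,1\}$, so the number of move types is fixed. It divides the tape into \emph{windows} $(2a+\pi,\,2a+\pi+1)$, taken modulo $2^{\ell+1}$, where the \emph{address} $a$ ranges over the $\ell$-bit numbers. Let $\alpha_\rho(u)\in\{0,1\}^\ell$ be the address of the window containing $u$. Let $\pre_\rho(u)$ and $\post_\rho(u)$ be the bits that the two sides of the rule place at $u$ when written in that window. The \emph{move} $(\rho,a)$ leads from $x\in\{0,1\}^U$ to $y\in\{0,1\}^U$ if
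\[
(x_u,y_u)=(\pre_\rho(u),\post_\rho(u))\ \text{ when }\alpha_\rho(u)=a,
\qquad x_u=y_u\ \text{ otherwise.}
\]
On configurations reachable from an initial one, the moves are exactly the steps of the machine. Hence $\fin(v,b)$ is reachable from $\init(c,j)$ if and only if $\Gamma(c,j)=(v,b)$.

Call $Z\subseteq\{0,1\}^U$ \emph{good} if it is closed under moves, contains a member of every triple in $\Cl$, and does not contain both members of any pair in $\Cf$. A good set exists if and only if $\varphi$ is satisfiable. Given a satisfying assignment, take all configurations reachable from those $\init(c,j)$ whose literal is true. Given a good set $Z$, assign $b$ to $v$ whenever $\fin(v,b)\in Z$. It remains to express the existence of a good set by sorted instances, and to apply Lemma~\ref{lem:sorts}.

\medskip\noindent\emph{Instance (a).}
There is a sort $\mathsf D$ of configurations and, for each $\rho$, a sort $\mathsf M_\rho$ of \emph{masks}. There is one factor for each $u\in U$, and there are $\ell$ auxiliary factors. All domains are $\{0,1\}$. The relations are as follows.
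\begin{itemize}
\item For $t\in[\ell]$ and $b\in\{0,1\}$, a unary relation $E_{\rho,t,b}$ on $\mathsf M_\rho$. In factor $u$ it is $\{1\}$ if the $t$th bit of $\alpha_\rho(u)$ is $b$, and $\{0\}$ otherwise. It is $\{0\}$ in the $t$th auxiliary factor, and $\{1\}$ in the other auxiliary factors and in the target. Let $e_{\rho,t,b}$ be its unique element in the product.
\item A ternary relation $\mathsf{And}_\rho$ on $\mathsf M_\rho$. It is $z=x\wedge y$ in all factors, and $x\wedge y\Rightarrow z$ in the target.
\item A relation $\mathsf{Step}_\rho$ of sorts $(\mathsf M_\rho,\mathsf D,\mathsf D)$. It is $\{(0,0,0),(0,1,1),(1,\pre_\rho(u),\post_\rho(u))\}$ in factor $u$, it is $\{\bar0\}$ in the auxiliary factors, and it is $x\wedge y\Rightarrow z$ in the target.
\item Relations $\Cl$ and $\Cf$ on $\mathsf D$. They are $\Cl_u$ and $\Cf_u$ in factor $u$, and $\{\bar0\}$ in the auxiliary factors. In the target they are $x\vee y\vee z$ and $\neg(x\wedge y)$.
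\end{itemize}

Let $h$ be a homomorphism. For every address $a$, the mask $\bigwedge_t e_{\rho,t,a_t}$ is sent to $1$. This mask is the indicator of window $a$ on $U$, and is zero on the auxiliary coordinates. By $\mathsf{Step}_\rho$, the set of $x$ with $h(x,\bar0)=1$ in sort $\mathsf D$ is closed under moves. By $\Cl$ and $\Cf$, it is good.

Conversely, let $Z$ be good. Send to $1$ the elements of $Z\times\{\bar0\}$ in sort $\mathsf D$, and the nonempty conjunctions of masks $e_{\rho,t,b}$ in sort $\mathsf M_\rho$. Send everything else to $0$. Only $\mathsf{Step}_\rho$ needs checking. A conjunction that vanishes on all auxiliary coordinates involves every $t$, so on $U$ it is either zero or the indicator of one window. In a $\mathsf{Step}_\rho$ tuple with such a mask, the two configurations are therefore equal or related by a move.

\medskip\noindent\emph{Instance (b).}
There is a factor with domain $\{0,1,*\}$ for each $u\in U$, and there are $\ell$ address factors with domain $\{0,1\}$. The target has domain $\{0,1,2\}$. The sorts are $\mathsf C$, $\mathsf D$, and $(\rho,i,t)$ for $i\in\{1,2\}$ and $0\leq t\leq\ell$.

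A move will be performed in two passes, one that tests the window and one that rewrites it. For a given $\rho$, put $b^1_u=1-\pre_\rho(u)$ and $b^2_u=\pre_\rho(u)$. Let $\mathsf{star}_b$ be the partial map that sends $b$ to $*$, fixes $1-b$, and is undefined on $*$. We identify maps with their graphs. For each $\rho$ we have the following binary relations, whose tuples in the product we call \emph{arcs}.
\begin{itemize}
\item From $\mathsf D$ to $(\rho,1,0)$: the map $\mathsf{star}_{b^1_u}$ in factor $u$, and $\{00,01\}$ in the address factors.
\item From $(\rho,i,t-1)$ to $(\rho,i,t)$, one relation for each $b\in\{0,1\}$. It is $\{bb\}$ in the $t$th address factor and the identity in the other address factors. In factor $u$ it is the identity if the $t$th bit of $\alpha_\rho(u)$ is $b$. Otherwise it sends $*$ to $b^i_u$ and fixes $0$ and $1$.
\item From $(\rho,1,\ell)$ to $(\rho,2,0)$: the map $\mathsf{star}_{b^2_u}$ in factor $u$, and the identity in the address factors.
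\item From $(\rho,2,\ell)$ to $\mathsf D$: in factor $u$, the map that sends $*$ to $\post_\rho(u)$ and fixes $0$ and $1$; in the address factors, $\{00,10\}$.
\end{itemize}
In the target, all of these are $\{00,01,11\}$. We keep $\Cf$ as in (a). Finally, for $j\in\{0,1,2\}$, we add a relation $\mathsf{Sel}_j$ from $\mathsf C$ to $\mathsf D$. It is $\{(y_0,y_j)\mid(y_0,y_1,y_2)\in\Cl_u\}$ in factor $u$, and $\{00\}$ in the address factors. In the target it is $(\{0,1,2\}\times\{0,1\})\setminus\{(j,0)\}$. Thus $\mathsf{Sel}_j$ joins the \emph{clause element} $x_c=(\init(c,0),\bar0)$ of sort $\mathsf C$ to the element $(\init(c,j),\bar0)$ of sort $\mathsf D$.

\begin{trivlist}
\item\textbf{Claim:} for $x\in\{0,1\}^U$, the elements at which a path of arcs leaving $(x,\bar0)$ in sort $\mathsf D$ can first return to $\mathsf D$ are exactly the $(y,\bar0)$ such that a move leads from $x$ to $y$.
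\end{trivlist}

The first arc chooses $\rho$ and an address $a$, and the rest of the path is determined. At sort $(\rho,1,\ell)$, coordinate $u$ holds $*$ if $\alpha_\rho(u)=a$ and $x_u\neq\pre_\rho(u)$, and holds $x_u$ otherwise. So the path continues if and only if the move $(\rho,a)$ applies to $x$. In that case, at sort $(\rho,2,\ell)$, the coordinates in window $a$ hold $*$ and all others hold their original values. The last arc then completes the move. This proves the claim.

If $h$ is a homomorphism, the set of $x\in\{0,1\}^U$ with $h(x,\bar0)=1$ in sort $\mathsf D$ is closed under moves, by the claim. It contains $\init(c,h(x_c))$ for every $c$ and it respects $\Cf$, so it is good. Conversely, let $Z$ be good. Send each $x_c$ to some $j$ with $\init(c,j)\in Z$. Send to $1$ the elements of $Z\times\{\bar0\}$ in sort $\mathsf D$ and everything reachable from them by arcs, and send all remaining elements to $0$. By the claim, no further element of sort $\mathsf D$ receives the value $1$. Hence this map is a homomorphism.
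\end{proof}

\section{Proof of Theorem~\ref{thm:main}.2}

We prove the following more general statement. Theorem~\ref{thm:main}.2 is obtained by taking $k=1$, $d=2$ and $r=\lceil\log K\rceil+10$, and repeating factors as before.

\begin{lemma}\label{lem:arity}
Suppose that instance (a) has $K$ relations, and that $d\geq2$, $r\geq d+8$ and $K\leq kd^{r-d-8}$. In time polynomial in $N$ and $2^r$ one can compute an equivalent instance with at most $k$ relations of arity $r$, domains of size at most $d$, and three more factors.
\end{lemma}

\begin{proof}
Make all relations ternary by repeating their last argument. Let $T_1,\ldots,T_4$ be the four target relations, and say that a symbol $S$ has \emph{type} $\tau$ if $S^\B=T_\tau$. Let $y_S\in\{0,1\}^4$ be the unit vector indicating the type of $S$. Put $D=\{0,\ldots,d-1\}$, and give the symbols distinct labels $(\kappa_S,w_S)\in[k]\times D^{r-d-8}$. For every $\kappa$ that occurs in a label, the $i$th new factor has the relation
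\[
R_\kappa=\{(x,\ y_S,1,\ w_S,0,1,\ldots,d-1)\mid \kappa_S=\kappa,\ x\in S^{\A_i}\}.
\]
The first three positions have the \emph{data} sort and the next five have the \emph{type} sort, both with domain $\{0,1\}$. The others have the \emph{address} sort, with domain $D$. In the new target, $R_\kappa$ consists of the Boolean tuples $(x,\ y,1,\ z,1,\ldots,1)$, divided in the same way, such that for every $\tau$,
\[ z=\bar1\ \text{ and }\ y_\tau=1\quad\Longrightarrow\quad x\in T_\tau. \]

Let $h$ be a homomorphism for the old instance. Use $h$ on the data sort. In the type sort, send $\bar1$ to $1$ and all other elements to $0$. In the address sort, send the constant tuples to $1$ and all other elements to $0$. Consider a tuple of $R_\kappa$ in the product. Its eighth entry and its last $d$ entries are sent to $1$. If its image has $z=\bar1$, then all factors use the same label, and hence the same symbol $S$. In that case $y=y_S$, and the data entries form a tuple of $S$ in $\Pi_i\A_i$. So the implication holds.

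Conversely, take a homomorphism for the new instance, and a tuple of $S$ in $\Pi_i\A_i$, where $S$ has type $\tau$. Extend it to a tuple of $R_{\kappa_S}$ by using $S$ in every factor. Each entry coming from $w_S$ equals one of the last $d$ entries, so it is sent to $1$. The $\tau$th entry coming from $y_S$ equals the eighth entry, so it is sent to $1$ too. Hence the data entries are sent into $T_\tau$, and the restriction to the data sort is a homomorphism to $\B$. Lemma~\ref{lem:sorts} finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}.3}

When $d$ is large, we cannot afford to set aside even one argument position. We therefore let the first two positions carry both data and parts of the label. Theorem~\ref{thm:main}.3 follows from the case $k=1$, $r=2$, $d=O(\sqrt K)$ of the next lemma.

\begin{lemma}\label{lem:domain}
Suppose that instance (b) has $K$ relations, and that $d\geq1000$, $r\geq2$ and $K\leq kd^r/1000$. In time polynomial in $N$, $k$, $d$ and $2^r$ one can compute an equivalent instance with $k$ relations of arity $r$, domains of size at most $d$, and at most two more factors. For $k=1$ and $r=2$, its target is a fixed digraph with $85$ vertices.
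\end{lemma}

\begin{proof}
By adding isolated elements, we may assume that all factors have the same three-element domain $X$. Let $T_1,\ldots,T_5$ be the five target relations, and define types as before. Put $D=\{0,\ldots,d-1\}$ and $q=\lfloor d/30\rfloor$. Then $q\geq d/31$, so $q^2\geq d^2/1000\geq d$. We can therefore fix a surjection $\lambda:[q]^2\to D$, and give the symbols distinct labels
\[ (\kappa,a,b,w)\in[k]\times[q]\times[q]\times D^{r-2}. \]
In all relations below, the first two positions have the \emph{main} sort and the other $r-2$ have the \emph{address} sort. The address domain is $D$ in the factors and $\{0,1\}$ in the target. If $r=2$ there is only one sort, and the condition $z=\bar1$ below is always true.

\medskip\noindent\emph{Step 1: eight relations for each $\kappa$.}
The main domain is $X\times[q]$ in the factors and $\{0,1,2,\bot\}$ in the target. For each $\kappa\in[k]$ we introduce relations $Q_{\kappa,1},\ldots,Q_{\kappa,8}$. We list their tuples in the $i$th factor, followed by the condition that defines their tuples $(p,p',z)$ in the target.
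\begin{itemize}
\item $Q_{\kappa,\tau}$, for $\tau\leq5$, has the tuples $((x,a),(y,b),w)$ such that $(\kappa,a,b,w)$ labels a symbol $S$ of type $\tau$ and $(x,y)\in S^{\A_i}$. Target: if $p,p'\neq\bot$ and $z=\bar1$, then $(p,p')\in T_\tau$.
\item $Q_{\kappa,6}$ has all tuples $((x,a),(x,a+1),\bar0)$ with $a<q$. Target: $p=p'$.
\item $Q_{\kappa,7}$ has all tuples $((x,1),(x,1),\bar0)$. Target: $p\neq\bot$.
\item $Q_{\kappa,8}$ has all tuples $((x,a),(x,b),\lambda(a,b),\ldots,\lambda(a,b))$. Target: if $p,p'\neq\bot$, then $z=\bar1$.
\end{itemize}

Let $h:\Pi_i\A_i\to\B$ be a homomorphism. Send a main element $(x_i,a_i)_i$ to $h((x_i)_i)$ if all $a_i$ are equal, and to $\bot$ otherwise. Send an address element to $1$ if and only if it is constant. This preserves the last three relations, whatever the map $h$ is. If the image of a tuple of $Q_{\kappa,\tau}$, $\tau\leq5$, has $p,p'\neq\bot$ and $z=\bar1$, then all factors use the same symbol $S$. Since $h$ preserves $S$, we get $(p,p')\in T_\tau$.

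Conversely, take a homomorphism for the new instance. By $Q_{1,6}$ and $Q_{1,7}$, for every $x\in\Pi_i\A_i$ the $q$ elements $(x_i,a)_i$, $a\in[q]$, have a common image $h(x)\neq\bot$. If $r>2$, then $Q_{1,8}$ and the surjectivity of $\lambda$ show that all constant address elements are sent to $1$. Given a tuple $(x,y)$ of a symbol $S$ in $\Pi_i\A_i$, use the label of $S$ in every factor. This yields $(h(x),h(y))\in S^\B$.

\medskip\noindent\emph{Step 2: one relation for each $\kappa$.}
In each factor, replace every main element $v$ by ten copies $(v,t)$, where $t\in\{0,\ldots,9\}$ is the \emph{level}. This gives $30q\leq d$ main elements. The relation $R_\kappa$ consists of
\begin{itemize}
\item the tuples $((v,t),(v,t+1),\bar0)$ for all $v$ and $t<9$;
\item the tuples $((u,0),(v,j+1),w)$ for $j\in[8]$ and $(u,v,w)\in Q_{\kappa,j}$.
\end{itemize}
We do the same in the target, but allow arbitrary address entries in tuples of the first form. Its $40$ elements $(p,t)$ are called \emph{pure}, and $(p,t)$ has \emph{span} $[t,t]$. We add $45$ \emph{mixed} elements, one with each span $[t,t']$, $0\leq t<t'\leq9$. They play the role of the sink nodes of \cite{tCD12}. We also add to $R_\kappa$ all tuples $(e,e',z)$ such that $e$ or $e'$ is mixed and both endpoints of the span strictly increase from $e$ to $e'$.

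Let $g$ be a homomorphism for the instance of Step~1. Keep $g$ on the address sort. Send $(v_i,t_i)_i$ to $(g((v_i)_i),t)$ if all $t_i$ equal $t$, and to the mixed element with span $[\min_it_i,\max_it_i]$ otherwise. Along a tuple of $R_\kappa$ in the product, all levels increase, and hence so do their minimum and maximum. The tuple is therefore preserved if one of its first two entries has a mixed image. If both images are pure, the two levels show that either all factors use a tuple of the first form, or all use the same $Q_{\kappa,j}$. The first case is immediate, and the second holds because $g$ preserves $Q_{\kappa,j}$.

Conversely, take a homomorphism for the new instance, and a main element $v=(v_i)_i$ of the product of Step~1. The ten elements $(v_i,t)_i$, $0\leq t\leq9$, form a directed path in the first two positions of $R_1$. Both endpoints of the span strictly increase along every tuple of the target, so the image of $(v_i,t)_i$ has span $[t,t]$. Pure elements on consecutive levels are joined only by tuples of the first form. Hence the images are $(g(v),t)$ for a single value $g(v)$. The tuples of the second form now show that $g$, together with the given map on addresses, preserves every $Q_{\kappa,j}$.

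If $r>2$, we finish by applying Lemma~\ref{lem:sorts}.
\end{proof}

\section{Proof of the threshold in Theorem~\ref{thm:main}}\label{sec:threshold}

\begin{proof}
Write $s(n)=k(n)d(n)^{r(n)}$. Membership in \nexptime is inherited from PHP.

Suppose that $s(n)=\Omega(\log n)$. Given a circuit of sufficiently large size $N$, let $K=O(\log N)$ bound the number of relations in instances (a) and (b), and put $C=1000^{1008}$. For a sufficiently large constant $c$, the number $n=N^c$ satisfies $s(n)\geq CK$ and exceeds the number of factors in all our constructions. Evaluate $k,r,d$ at $n$. If necessary, lower $k$ and $d$ to $CK$, and $r$ to $\lceil\log CK\rceil$. This preserves the inequality $kd^r\geq CK$ and the assumptions on $r$ and $d$, and it makes all running times polynomial. There are three cases.
\begin{itemize}
\item If $d\geq1000$, apply Lemma~\ref{lem:domain}.
\item If $d<1000$ and $r\geq d+8$, then $kd^{r-d-8}\geq K$. Apply Lemma~\ref{lem:arity}.
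\item Otherwise $d^r\leq C$, so $k\geq K$. Use instance (a) if $r\geq3$. If $r=2$, then $d\geq3$ and we use instance (b).
\end{itemize}
Repeating a factor until there are $n$ of them gives an instance of PHP$[k,r,d]$.

For the converse we use a diagonal argument that goes back to Berman and Hartmanis \cite{BH77}. The \emph{normal form} of an instance of PHP$[k,r,d]$ is obtained by numbering the relation symbols and the elements of each structure consecutively, sorting the tuples and the factors, and deleting repetitions. All strings that are not instances get one further normal form. Normal forms are computable in polynomial time, and strings with the same normal form have the same answer.

Let $n$ be large and $s=s(n)$. Instances with at most $n$ factors use at most $(r(n)+1)^{k(n)}\leq2^s$ schemas, each with at most $d(n)2^s\leq2^{2s}$ numbered structures. So they have, together with the non-instances, at most
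\[ 1+2^s\cdot2^{2s}\cdot2^{2^{2s}}\ \leq\ 2^{2^{3s}} \]
normal forms.

Let $M_1,M_2,\ldots$ be a standard enumeration of Turing machines with output. Let $L$ consist of the words $1^e0x$ for which there is a lexicographically smaller $x'$, of the same length as $x$, such that $M_e$ halts on $1^e0x$ and on $1^e0x'$ within $2^{|x|}$ steps and with the same output. Then $L\in\exptime$. Suppose that $L$ reduces to PHP$[k,r,d]$, and let $M_e$ compute, in polynomial time, the normal form of the output of the reduction.

For all large $N$, the machine $M_e$ halts within $2^N$ steps on all words $1^e0x$ with $|x|=N$. No two of these words give the same output. Otherwise the first word with that output would be outside $L$ and the second would be in $L$, although the output determines the answer. The reduction produces at most $N^c$ factors on these words, for some constant $c$. Hence $2^N\leq2^{2^{3s(N^c)}}$, that is, $s(N^c)\geq\frac13\log N$. Since $s$ is nondecreasing, $s(n)=\Omega(\log n)$.
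\end{proof}

\section{Application: cores of products}

The \emph{core} of a digraph is a smallest subgraph to which it has a homomorphism. Naserasr and Pujol \cite[Proposition~43]{NP25} constructed digraphs with at most $d$ vertices whose product has a core with $\Omega(d^{2^{\sqrt d}/\sqrt d})$ vertices. We show that the correct order of the top exponent is $d^2$. The same example bounds the size of a conjunctive query that fits given examples. Such queries were known to require size exponential in the number of examples \cite{tCDFL23}.

\begin{theorem}\label{thm:core}
The maximum number of vertices in the core of a product of arbitrarily many digraphs, each with at most $d$ vertices, is $2^{2^{\Theta(d^2)}}$. Moreover, there is a fixed digraph $\B$ for which the factors can be chosen so that some Boolean conjunctive query holds in all of them and fails in $\B$, but every such query has $2^{2^{\Omega(d^2)}}$ variables.
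\end{theorem}

\begin{proof}
After repetitions are deleted, at most $d2^{d^2}$ factors remain. This gives the upper bound.

For the lower bound, let $\varphi$ consist of the $2^m$ clauses
\[ z_1,\qquad z_v\Rightarrow z_{v+1}\quad(1\leq v\leq2^m-2),\qquad\neg z_{2^m-1}, \]
with literals repeated to make three per clause. This formula is unsatisfiable, and becomes satisfiable when any clause is removed. It is described by a circuit of size polynomial in $m$, so instance (b) has $O(\log m)$ relations. For a small constant $\varepsilon>0$ and all large $d$, we can thus take $m=\lfloor2^{\varepsilon d^2}\rfloor$ and apply Lemma~\ref{lem:domain} with $k=1$ and $r=2$. Let $\PP$ be the resulting product and $\B$ the fixed target. Then $\PP\not\to\B$. Say that a vertex $((x_i,a_i),t_i)_i$ of $\PP$ \emph{lies over} $(x_i)_i$.

Fix a clause $c$. An assignment satisfying all other clauses gives a set $Z$ that is good except that it misses the triple of $c$. The proof of Lemma~\ref{lem:base}(b) turns $Z$ into a map $h$, with an arbitrary value at $x_c$, that preserves all tuples not containing $x_c$. Now extend $h$ as in the two steps of Lemma~\ref{lem:domain}. To verify an edge there, we used the homomorphism property of $h$ only for the two elements over which its endpoints lie. So $\PP$ maps to $\B$ once the vertices lying over $x_c$ are removed.

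It follows that every subgraph of $\PP$ that does not map to $\B$ has a vertex over each of the $2^m$ distinct elements $x_c$. The core of $\PP$ is such a subgraph. Finally, the canonical query of $\PP$ holds in all factors and fails in $\B$. Any query with this property has a homomorphism to $\PP$, and its image is again such a subgraph.
\end{proof}

\section{Application: CQ-definability}

A relation $S$ is \emph{CQ-definable}, or \emph{PP-definable}, in a structure $\I$ if $S=q(\I)$ for some conjunctive query $q$. With relations given as lists of tuples, this can be decided in co\nexptime, and in polynomial time when $\I$ has two elements (see \cite{CKZ08,Willard10}). Willard \cite{Willard10} proved co\nexptime-hardness for some larger constant domain size, and ten Cate and Dalmau \cite{tCD12} proved it for unary relations over digraphs of unbounded size. We show that hardness begins at three elements. Since instance (a) has only logarithmically many unary relations, we can move them into $S$, and so keep $\I$ fixed as well.

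\begin{theorem}\label{thm:cq}
There is a structure $\I$ with three elements and one relation such that it is co\nexptime-complete to decide whether a given relation, of unrestricted arity, is CQ-definable in $\I$.
\end{theorem}

\begin{proof}
Take instance (a), with sorts removed. The symbols $E_{\rho,t,b}$ name distinct elements $e_1,\ldots,e_p$ of the product, where $p=O(\log N)$. Drop these symbols. The remaining schema and target $\B$ do not depend on the input, and all relations are nonempty. The formula $\varphi$ is satisfiable if and only if
\begin{equation}\label{eq:pointed}
\text{some homomorphism $h:\Pi_i\A_i\to\B$ has $h(e_1)=\cdots=h(e_p)=1$.}
\end{equation}

A \emph{kind} is a structure on $\{0,1\}$ over this schema whose relations are nonempty. There are finitely many kinds, and each $\A_i$ is a kind $\kappa_i$. We regard $\B$ as separate from the kinds. Let $O=\{100,010,001\}$, and add the following relations.
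\begin{itemize}
\item For each kind $\kappa$, a relation $O_\kappa$. It is $O$ in $\kappa$, and $\{0,1\}^3$ in the other kinds and in $\B$.
\item A relation $Q(x,y,z_1,z_2,z_3)$. It is $x=y$ in every kind, and $x=y\,\vee\,(z_1,z_2,z_3)\in O$ in $\B$.
\end{itemize}
Every map from $\Pi_i\A_i$ to $\B$ preserves these, so (\ref{eq:pointed}) is unaffected. As in \cite{tCD12}, we now replace the relations of each structure by their cartesian product $R$. Because they are nonempty, a map between direct products of these structures preserves $R$ if and only if it preserves each of them.

\begin{trivlist}
\item\textbf{Claim:} let $J_0\subseteq J$ be finite sets, and let $g:\{0,1\}^J\to\{0,1\}$ send into $O$ every triple that lies in $O$ at all coordinates of $J_0$. Then $g$ is the projection onto a coordinate in $J_0$.
\end{trivlist}

View the arguments of $g$ as subsets of $J$. The triples $(J,\emptyset,\emptyset)$ and $(J_0,\emptyset,\emptyset)$ give $g(\emptyset)=0$ and $g(J)=g(J_0)=1$. If $x,y,z$ partition $J$, then comparing $(x,y,z)$ with $(x\cup y,\emptyset,z)$ gives $g(x\cup y)=g(x)+g(y)$. So exactly one singleton has value $1$, it lies in $J_0$, and it determines $g$. This proves the claim.

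\medskip\noindent\emph{The reduction.}
Fix a tree $(V,E)$ that has no nontrivial automorphism and whose edges are identified with the kinds. Three paths of lengths $1$, $2$ and $|E|-3$ with a common endpoint will do. A \emph{guard} is a vector $\gamma\in\{0,1,\bot\}^{V\cup E}$. For $\kappa\in E$, let $\gamma_\kappa$ be the Boolean guard with a $1$ only at $\kappa$. For $v\in V$, let $\gamma_v$ be the Boolean guard with a $1$ exactly at $v$ and at the edges incident with $v$. Define
\[
R_\gamma=\begin{cases}
R^{\kappa}&\text{if $\gamma=\gamma_\kappa$,}\\
\{\bar1\}&\text{if $\gamma=\gamma_v$,}\\
R^\B&\text{if $\gamma=\bar0$,}\\
\text{the full relation on $\{0,1,\bot\}$}&\text{if $\gamma$ contains $\bot$,}\\
\emptyset&\text{otherwise.}
\end{cases}
\]
The structure $\I$ has domain $\{0,1,\bot\}$ and the relation $\{(\gamma,t)\mid t\in R_\gamma\}$. The relation $S$, of arity $|V|+|E|+p$, consists of
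\begin{enumerate}
\item[(i)] the tuples $(\gamma_{\kappa_i},e_1[i],\ldots,e_p[i])$ for $i\in[n]$, where $e_j[i]$ is the $i$th coordinate of $e_j$;
\item[(ii)] the tuples $(\gamma_v,\bar1)$ for $v\in V$;
\item[(iii)] the tuples $(\bar0,t)$ for $t\in\{0,1\}^p\setminus\{\bar1\}$;
\item[(iv)] all tuples whose guard contains $\bot$.
\end{enumerate}
As $p=O(\log N)$, it can be listed in polynomial time. We show that $S$ is definable if and only if (\ref{eq:pointed}) fails.

\medskip\noindent\emph{Suppose that $h$ satisfies (\ref{eq:pointed}).}
Write the tuples (i) and (ii) as the rows of a matrix, indexed by $[n]\cup V$, and call its columns in guard positions \emph{standard}. The \emph{tag} of a column is the set of $v\in V$ at which it has a $1$. The standard column at a vertex $v$ has tag $\{v\}$, and the standard column at an edge has the two endpoints of that edge as its tag. Define $f:\{0,1,\bot\}^{[n]\cup V}\to\{0,1,\bot\}$ by sending the standard columns to $0$, each column $(x,\bar1)$ with $x\in\{0,1\}^n$ to $h(x)$, and everything else to $\bot$. This is the usual way of making a partial operation total. Applied to the matrix, $f$ yields $(\bar0,\bar1)$, which is not in $S$. Relations definable in $\I$ are preserved by all homomorphisms from powers of $\I$ to $\I$, so it suffices to prove that $f$ is one.

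Take any matrix whose rows, indexed by $[n]\cup V$, are tuples of the relation of $\I$. If $f$ sends one of its guard columns to $\bot$, the image belongs to the relation. Otherwise each guard column is standard or of the form $(x,\bar1)$. In particular, it is Boolean and its tag is a singleton, an edge or $V$. The guard of each row is then some $\gamma_\kappa$, some $\gamma_v$ or $\bar0$, and so has a $1$ in at most one vertex position.

Hence the $|V|$ columns in vertex positions have disjoint nonempty tags. So there is a permutation $\pi$ of $V$ such that the column at $v$ has tag $\{\pi(v)\}$, and row $\pi(v)$ must have guard $\gamma_v$. The column at an edge $\{v,v'\}$ therefore has tag $\{\pi(v),\pi(v')\}$, which must be an edge. Thus $\pi$ is an automorphism of the tree, and hence the identity. Standard columns are determined by their tags, so every guard column is the standard column of its position. It follows that row $i$ continues with a tuple of $R^{\A_i}$ and row $v$ with $\bar1$. The image consists of the guard $\bar0$ followed by the $h$-image of a tuple of $\Pi_i\A_i$, and so belongs to the relation of $\I$.

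\medskip\noindent\emph{Suppose that (\ref{eq:pointed}) fails.}
Let $J_1=\{0,1\}^p\setminus\{\bar1\}$ and $\PP=\Pi_i\A_i\times\B^{J_1}$. Extend $e_j$ to an element $\hat e_j$ of $\PP$ by giving it the value $t_j$ at coordinate $t\in J_1$. Take the canonical query of $\PP$, with $\hat e_1,\ldots,\hat e_p$ as free variables, and prefix every atom with one and the same tuple of free guard variables. The resulting query $q$ selects $(\gamma,t)$ in $\I$ if and only if there is a homomorphism
\[ g:\PP\to(\{0,1,\bot\},R_\gamma)\qquad\text{with }(g(\hat e_1),\ldots,g(\hat e_p))=t. \]
We have $S\subseteq q(\I)$: use projections for (i) and (iii), the constant map for (ii), and any map with the required values for (iv).

Now let $(\gamma,t)\in q(\I)$, with witness $g$. By (iv), we may assume that $\gamma$ is Boolean. Every element of $\PP$ occurs in a tuple of the relations $O_\kappa$, so $R_\gamma$ is nonempty and $g$ takes only Boolean values.
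\begin{itemize}
\item If $\gamma=\gamma_v$, then $g$ is constantly $1$, and $(\gamma,t)$ is in (ii).
\item If $\gamma=\gamma_\kappa$, then $g$ preserves $O_\kappa$. By the claim, $g$ is the projection onto some $i\in[n]$ with $\kappa_i=\kappa$. So $(\gamma,t)$ is in (i).
\item If $\gamma=\bar0$ and $g$ depends only on the coordinates in $[n]$, then $g$ induces a homomorphism $\Pi_i\A_i\to\B$, because $R^\B$ is nonempty. Since (\ref{eq:pointed}) fails, $t\neq\bar1$, and $(\gamma,t)$ is in (iii).
\item Otherwise $\gamma=\bar0$, and $g(x)\neq g(y)$ for some $x,y$ that agree on $[n]$. For every triple $z$ that lies in $O$ at all coordinates of $J_1$, we have $(x,y,z)\in Q^\PP$, and therefore $g(z)\in O$. By the claim, $g$ is the projection onto a coordinate in $J_1$. So $(\gamma,t)$ is again in (iii).
\end{itemize}
Hence $q(\I)=S$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BH77}
L.~Berman and J.~Hartmanis.
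On isomorphisms and density of NP and other complete sets.
\emph{SIAM J. Comput.}, 6(2):305--322, 1977.

\bibitem{BKMS16}
A.~Bulatov, M.~Kozik, P.~Mayr, and M.~Steindl.
The subpower membership problem for semigroups.
arXiv:1603.09333, 2016.

\bibitem{tCD12}
B.~ten Cate and V.~Dalmau.
A note on the product homomorphism problem and CQ-definability.
arXiv:1212.3534, 2012.

\bibitem{tCD15}
B.~ten Cate and V.~Dalmau.
The product homomorphism problem and applications.
In \emph{Proc. ICDT}, 2015.

\bibitem{tCDFL23}
B.~ten Cate, V.~Dalmau, M.~Funk, and C.~Lutz.
Extremal fitting problems for conjunctive queries.
In \emph{Proc. PODS}, 2023.

\bibitem{CKZ08}
N.~Creignou, P.~Kolaitis, and B.~Zanuttini.
Structure identification of Boolean relations and plain bases for co-clones.
\emph{J. Comput. Syst. Sci.}, 74(7):1103--1115, 2008.

\bibitem{CPP16}
M.~Cygan, M.~Pilipczuk, and M.~Pilipczuk.
Known algorithms for Edge Clique Cover are probably optimal.
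\emph{SIAM J. Comput.}, 45(1):67--83, 2016.

\bibitem{NP25}
R.~Naserasr and C.~Pujol.
On core of categorical product of (di)graphs.
arXiv:2505.07463, 2025.

\bibitem{Pap94}
C.~H. Papadimitriou.
\emph{Computational Complexity}, Chapter~20.
Addison-Wesley, 1994.

\bibitem{PY86}
C.~H. Papadimitriou and M.~Yannakakis.
A note on succinct representations of graphs.
\emph{Information and Control}, 71(3):181--185, 1986.

\bibitem{Willard10}
R.~Willard.
Testing expressibility is hard.
In \emph{Proc. CP}, pages 9--23, 2010.

\end{thebibliography}
\end{document}
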